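\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\step}[1]{\smallskip\noindent\textbf{#1}\ }

\title{Multi-Agent Path Finding with Extended Deadlines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multi-Agent Path Finding with Deadlines (MAPF-DL) asks for collision-free paths that bring as many agents as possible to their goals by a deadline $T$, with all other agents removed. We study algorithms that may use $\beta T$ time steps but are compared with the optimum for $T$ time steps. We first show that, for every $\beta<2$, the number of successful agents cannot be approximated within some power of $T$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$, even on graphs of maximum degree 3. We then present a randomized algorithm for $\beta=3+\varepsilon$ that has approximation ratio $(\Delta\log T/\varepsilon)^{O(1)}$ on every undirected graph of maximum degree $\Delta$ and runs in time polynomial in $T$ and the size of the graph. If every path of degree-2 vertices has length polylogarithmic in $T$, then $\beta=1+\varepsilon$ suffices. On graphs of bounded degree, the achievable ratio thus drops from polynomial to polylogarithmic as $\beta$ passes from below 2 to above 3. The exact location of the drop remains open.
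\end{abstract}

\section{Introduction}

Teams of robots often work against the clock. A warehouse has to fill its orders before a truck leaves, and an evacuation has to clear an area before it becomes unsafe. If there is not enough time for all robots, one wants to serve as many as possible. Ma et al.~\cite{Ma18} formalized this task as Multi-Agent Path Finding with Deadlines (MAPF-DL), proved it NP-hard, and gave optimal algorithms based on integer programming and on search. They also remarked that their instances become much easier when the agents have time to spare. This raises the question of whether spare time helps in the worst case, and how much of it is needed.

Known results on Multi-Agent Path Finding (MAPF), where all agents have to be routed, do not answer this question. Its makespan is NP-hard to minimize \cite{YL13}, even on subdivided stars \cite{Geft26}, and to approximate within a factor below $4/3$ \cite{Ma16}. Constant-factor approximations are known for grids without obstacles \cite{Demaine19,Yu18}, and worst-case bounds are known for several other graph families \cite{MY26}. The number of packets that meet their deadlines can be approximated on lines, trees, and meshes \cite{Adler98,Adler03,EMR16}, and packets with given paths can be scheduled within a constant factor on every graph \cite{LMR94}. But packets can pass each other and disappear when delivered. Work on two-way traffic along a single track \cite{DKL15} assumes sidings where any number of vehicles can wait. Agents have none of these privileges. If they have to reverse their order on a path graph, for example, only one of them can succeed, however long the deadline is. We know of no earlier polylogarithmic approximation for MAPF-DL on general graphs of bounded degree, with any extension of the deadline.

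We thus study algorithms that may extend the deadline $T$ to $\beta T$. We first show that every $\beta<2$ leaves MAPF-DL hard to approximate within a power of $T$, even for maximum degree $\Delta=3$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem~\ref{thm:hard}). We then present a randomized algorithm with $\beta=3+\varepsilon$ and ratio $(\Delta\log T/\varepsilon)^{O(1)}$ (Theorem~\ref{thm:main}). It makes no assumption on the density of the agents or on narrow passages and dead ends. Long single-file passages are the only reason why a large extension is needed: If every path of degree-2 vertices has at most $\ell$ vertices, then $\beta=1+\varepsilon$ suffices for ratio $(\ell\Delta\log T/\varepsilon)^{O(1)}$ (Theorem~\ref{thm:open}).

We build on several known ideas. The hardness proof uses the query pattern of Samorodnitsky and Trevisan \cite{ST00}, analyzed in the manner of \cite{HW03,Chan16}, and random graphs of large girth as in the hardness of undirected disjoint paths \cite{ACGKTZ10}. The algorithm uses random delays \cite{LMR94}, the staggered motion of unlabeled agents \cite{YL12}, sorting with stacks \cite{Han18}, and storage zones of doubling size \cite{HS66}. Apart from textbook facts, the only result that we use without proof is a theorem of H\aa stad \cite{Hastad01}.

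\section{MAPF-DL with Extended Deadlines}

In this section, we define our notion of approximation and prove that an extension by a factor below 2 is not enough.

\subsubsection*{Problem Definition}

We use the model of \cite{Ma18}. An instance consists of a deadline $T\ge2$, a simple undirected graph $G=(V,E)$ with $n$ vertices and maximum degree $\Delta$, and $M$ agents with distinct start vertices and distinct goal vertices. Each goal is within distance $T$ of the corresponding start. In one step, every agent waits or moves along an edge. Two agents \emph{collide} if they occupy one vertex at the same time or traverse one edge in opposite directions in the same step. An agent may enter a vertex that another agent is leaving. A \emph{solution of length $t$} selects the \emph{successful} agents and gives them collision-free paths that end at their goals at time $t$. All other agents are removed at time zero. Note that collision-free motion can be reversed in time.

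Let $\OPT$ be the largest number of successful agents in a solution of length $T$. An \emph{$(\alpha,\beta)$-approximation} is a randomized algorithm that runs in time polynomial in $n$ and $T$, always returns a solution of length at most $\beta T$, and makes at least $\OPT/\alpha$ agents successful in expectation. Logarithms have base 2.

\subsubsection*{Intractability}

\begin{thm}\label{thm:hard}
For every constant $1\le\beta<2$, there is a constant $c>0$ such that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, MAPF-DL has no $(\alpha,\beta)$-approximation with $\alpha=O(T^c)$ or with $\alpha=O(2^{c\sqrt{\log n}})$, even for $\Delta=3$.
\end{thm}

The reduction sends each agent through many single-file \emph{tunnels}. In yes-instances, many agents agree on the direction of every tunnel. In no-instances, the directions look random, and almost every agent has to spend about as much time waiting as driving.

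We first analyze the waiting abstractly. A \emph{timetable} for a tunnel of integer length $L$ is a pair $(E_0,E_1)$ of sets of integers, the entry times for the two directions, with $|e-e'|\ge L$ for all $e\in E_0$ and $e'\in E_1$. Let $w_b(x)$ be the time from $x$ to the first $e\in E_b$ with $e\ge x$, capped at $2L$. An \emph{abstract crossing} in direction $b$ that starts at time $x$ ends at time $\phi_b(x)=x+w_b(x)+L$. The function $\phi_b$ is non-decreasing, and a crossing takes time between $L$ and $3L$. A \emph{module} is a finite sequence of tunnels with a probability distribution on its non-empty subsequences, called \emph{patterns}. The length of a pattern is the total length of its tunnels.

\begin{lem}\label{lem:module}
For every $\theta\in(0,1/4]$, there is a module whose tunnels have length at least $1/\theta$ and that has the following property. For all timetables and starting times, the expected time to cross a random pattern in independent uniform directions is at least $2-2\theta$ times its expected length.
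\end{lem}

\begin{proof}
Consider one tunnel and $0<s<2L$. The inequalities $w_0(x)<s$ and $w_1(x+s-L)<2L-s$ cannot both hold, since they would give $e\in E_0\cap[x,x+s)$ and $e'\in E_1\cap[x+s-L,x+L)$. If $x$ is uniform in an interval of length $W$, we thus have $\Pr[w_0(x)\ge s]+\Pr[w_1(x)\ge2L-s]\ge1-L/W$. Integration over $s$ gives, for uniform $b$,
\begin{equation}\label{eq:wait}
\Ex[\phi_b(x)-x]\ge(2-L/W)L.
\end{equation}

We make the arrival time random with a random number of shorter tunnels. Suppose that a module has expected length $\ell$ and always needs expected time at least $\gamma\ell$, where $\gamma\ge1$. A single tunnel has $\gamma=1$. Form a new module from $K$ copies followed by a tunnel of length $\lceil\theta K\ell\rceil$. Its pattern consists of independent patterns of the first $N$ copies and the new tunnel, where $N=\lceil U/(\gamma\ell)\rceil$ and $U$ is uniform in $(0,K\gamma\ell]$.

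Let $K\to\infty$. By Azuma's inequality, the $N$ copies take time at least $U-K^{2/3}$ with probability $1-o(1)$. By monotonicity and \eqref{eq:wait}, the expected total time is at least $K\gamma\ell/2+(2-\theta)\theta K\ell-o(K)$. The expected length is $K\ell/2+\theta K\ell+O(1)$. We can thus replace $\gamma$ by any number below $(\gamma+2\theta(2-\theta))/(1+2\theta)$. This map is a contraction with fixed point $2-\theta$, so finitely many repetitions reach $2-2\theta$.
\end{proof}

H\aa stad \cite{Hastad01} proved the following for every $\eta>0$. Given $N$ linear equations modulo 2 with three distinct variables each, it is NP-hard to distinguish whether some assignment satisfies a $1-\eta$ fraction of them (a \emph{yes-system}) or no assignment satisfies more than a $1/2+\eta$ fraction (a \emph{no-system}).

Let $k=g^2$, and call the pairs $s=(i,j)\in\{1,\dots,g\}^2$ \emph{indices}. A \emph{seed} assigns to each index an equation $u_{ij}\oplus v_{ij}\oplus w_{ij}=c_{ij}$ of the system, with an ordering of its variables. The set $\Omega$ of seeds has size $(6N)^k$. The \emph{label} $q_{ij}$ of a seed is the list that consists of $w_{ij}$, all $u_{ij'}$ with $j'\ne j$, and all $v_{i'j}$ with $i'\ne i$. We draw a uniform seed and uniform bits $y_1,\dots,y_g,z_1,\dots,z_g$, and define the \emph{directions} $b_{ij}=c_{ij}\oplus y_i\oplus z_j$.

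\begin{lem}\label{lem:directions}
(a) For a yes-system, some map from labels to bits sends $q_s$ to $b_s$ for all $s$ with probability at least $(1-k\eta)4^{-g}$. (b) For a no-system, all maps $f_s$ from labels to $[0,1]$ and all $b^*\in\{0,1\}^k$ satisfy
\[
\Ex\Big[\mathbf 1[b=b^*]\prod_sf_s(q_s)\Big]\le2^{-k}\,\Ex\Big[\prod_sf_s(q_s)\Big]+9\eta .
\]
\end{lem}

\begin{proof}
(a) Map each label to the parity of its variables under the good assignment. This map works if all $k$ equations are satisfied, $y_i=\bigoplus_ju_{ij}$ for all $i$, and $z_j=\bigoplus_iv_{ij}$ for all $j$.

(b) Let $\Psi(F_1,F_2,F_3)=\Ex[F_1(u)F_2(v)F_3(w)(-1)^c]$ for a uniform ordered equation. This trilinear form is symmetric. If $F$ has values in $[-1,1]$, then rounding $F$ and $-F$ to random assignments shows that $|\Psi(F,F,F)|\le2\eta$. By polarization, $|\Psi(F_1,F_2,F_3)|\le(27/6)\cdot2\eta=9\eta$ for all $F_1,F_2,F_3$ with values in $[-1,1]$.

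Write $\mathbf 1[b=b^*]=2^{-k}\sum_S\prod_{s\in S}(-1)^{b_s+b_s^*}$. The empty set $S$ gives the main term. For any other $S$, pick $s\in S$ and fix all random choices except for the equation of $s$. Each label depends on at most one of its three variables, and no direction other than $b_s$ depends on it. The conditional expectation for $S$ thus has the form $\pm\Psi(F_1,F_2,F_3)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Choose $\theta\le1/4$ with $\beta(1+4\theta)<(1-\theta)(2-3\theta)$. A \emph{round} is a concatenation of copies of the module of Lemma~\ref{lem:module} with $k=g^2$ tunnels in total, one per index. Its pattern consists of independent patterns of the copies and has expected length $\ell=\Theta(k)$. We condition it on having length at most $(1+\theta)\ell$, which has probability at least $1/2$ for large $k$. A round is \emph{lucky} if its abstract crossing takes time less than $(2-3\theta)\ell$. By Azuma's inequality, this has probability at most $2^{-c_1k}$ for fixed timetables, uniform directions, and large $k$, where $c_1>0$ depends only on $\theta$. Fix $k$ so large that $2^{1+(1-c_1k)\theta}\le2^{-2g-2}$, and then fix a sufficiently small $\eta\le1/(2k)$. Given a system of $N$ equations, let
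\begin{gather*}
t=\lceil\sqrt{\log N}\rceil,\quad p=2^{-(2g+1)t},\quad D=4^t/p,\quad D'=2^tD/p,\quad Q=tkD',\\
T=\lfloor(1+4\theta)t\ell Q\rfloor,\quad \Gamma=\lceil6t\ell\rceil,\quad Z=\Gamma(tkD)^\Gamma2^t/p .
\end{gather*}

\step{Construction.} For each of $t$ rounds, each index $s$, and each seed, create $Z$ tunnels that have the length of index $s$ and carry the label $q_s$ of the seed. Create $M=DZ|\Omega|$ agents. Independently for each round, each agent draws a seed, directions, and a pattern. For each index $s$, it then picks a uniform tunnel of this round and index among those with its label $q_s$. The picked tunnel is thus uniform among all $Z|\Omega|$ tunnels of this round and index. The agent has to cross the picked tunnels that belong to its patterns, in order and in its directions.

Delete every agent that shares a picked tunnel with more than $D'$ other agents. By Markov's inequality, this happens to an agent with probability at most $tkp/2^t$. Also delete every agent that lies on a cycle with at most $\Gamma$ agents in the incidence graph of agents and picked tunnels. The expected number of cycles with $j$ agents through a given agent is at most $(tk)^jM^{j-1}(Z|\Omega|)^{1-j}/Z$, because the pick that closes the cycle is uniform among at least $Z$ tunnels given all other choices. The sum over $j\le\Gamma$ is at most $p/2^t$. With probability $1-o(1)$, we thus delete only $o(pM)$ agents.

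In $G$, a tunnel of length $L$ is a path with $LQ$ edges. Each of its ends is the root of a binary tree of depth $\lceil\log(D'+1)\rceil\le Q/2$, in which every remaining agent that has to cross the tunnel owns a leaf. Private paths with $Q$ edges join the exit leaf of an agent at each tunnel to its entry leaf at its next tunnel. Its first and last leaves are its start and goal. Then $\Delta=3$, and the intended path of an agent has length at most $(1+2\theta)(1+\theta)t\ell Q-Q$, and hence at most $T-Q$.

The tunnels with their trees and the private paths of any one agent form a forest. A cycle of length at most $3T$ would thus use private paths of several agents, at most $\Gamma$ in total, and give a cycle of the kind that we deleted. Hence $G$ has girth more than $3T$. Any walk of length at most $2T$ from the start to the goal of an agent therefore forms a tree with the intended path, and so crosses the intended tunnels in the intended order and directions.

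\step{Yes-systems.} Orient each tunnel according to its label and Lemma~\ref{lem:directions}(a). Each agent agrees with all orientations with probability at least $p$. With probability $1-o(1)$, at least $pM/2$ remaining agents do. Any two of them share at most one tunnel, so their intended paths share at most one subpath, which they traverse in the same direction. They collide for at most one difference of their departure times. Each agent shares tunnels with at most $Q$ others, so we can choose departure times in $\{0,\dots,Q\}$ greedily. Thus, $\OPT\ge pM/2$.

\step{No-systems.} Fix timetables for all tunnels, and consider a round that an agent starts at an integer time $x$. The \emph{type} of a tunnel is the restriction of its timetable to $[x,x+6\ell]$. The types, directions, and pattern determine whether the round is lucky, and the number of type vectors is a constant independent of $\eta$. Apply Lemma~\ref{lem:directions}(b), where $f_s(q)$ is the fraction of the tunnels of this round with index $s$ and label $q$ that have a given type, and sum over all type and direction vectors. For small $\eta$, the round is lucky with probability at most $2^{1-c_1k}$.

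Call an agent \emph{fast} if it has at least $\theta t$ lucky rounds when starting at time zero. This has probability at most $2^t2^{(1-c_1k)\theta t}\le p/2^t$. By the Chernoff bound, more than $2pM/2^t$ agents are fast with probability at most $\exp(-2^tZ|\Omega|/3)$. There are only $2^{O(t^2)Z|\Omega|}$ ways to choose all timetables within $[0,\Gamma]$. With probability $1-o(1)$, each of them thus has at most $2pM/2^t$ fast agents.

Now take a solution of length at most $\beta T$. Whenever an agent begins a complete traversal of a tunnel in direction $b$ at step $x$, put $\lceil x/Q\rceil$ into its set $E_b$. Opposite traversals cannot overlap in time, so this defines timetables within $[0,\Gamma]$. By induction and the monotonicity of $\phi_b$, the abstract crossings of a successful agent end by time $\beta T/Q+1<(1-\theta)(2-3\theta)t\ell$. Every successful agent is thus fast.

\step{The gap.} The two cases differ by a factor of $2^{t-2}$. We have $T=2^{O(t)}$ and $n\le|\Omega|2^{O(t^2)}=N^{O(1)}$. The gap thus exceeds $2\alpha$ if $c$ is small and $N$ is large. Polynomially many runs of an $(\alpha,\beta)$-approximation then distinguish the two cases with high probability.
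\end{proof}

\section{Approximation Algorithms for MAPF-DL}

In this section, we show how to reorder a few agents locally, and we decompose $G$ into a \emph{core}, where there is always room to do so, and path-like \emph{corridors}. We then present two algorithms. Core Routing rounds a flow and competes with the agents of an optimal solution that can use the core. Corridor Sorting competes with those that stay inside one large corridor, where the limited room for overtaking is the bottleneck.

Fix $\varepsilon\in(0,1]$ and a power of two $\lambda\ge C_0\Delta(\log T)/\varepsilon$, where $C_0$ is a sufficiently large absolute constant. All constants hidden by $O(\cdot)$ are absolute and independent of $C_0$. We treat the components of $G$ separately and thus assume that $G$ is connected.

If $\min(n,T)\le\lambda^{40}$, we greedily add agents with paths of length $T$ that avoid the paths chosen so far, until no agent can be added. Each chosen path collides with at most $2T+1$ paths of an optimal solution, so the ratio is at most $\min(n,2T+2)\le\lambda^{41}$. From now on, let $\min(n,T)>\lambda^{40}$, and define
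\[
h=\lambda^7,\qquad r=\lambda^{32},\qquad R=\text{the largest power of two that is at most }\min(n,T)/\lambda^2 .
\]

\subsection{Local Rearrangement}

Consider $k$ agents at depth at most $D$ in a rooted tree, numbered so that an agent on an ancestor has a smaller number. To \emph{stream} them, we let agent $i$ at depth $d_i$ start walking toward the root at time $D+i-d_i$. The walking agents always have different depths, and none runs into an agent that has not started. They arrive in the order of their numbers.

A \emph{stack} is a rooted tree whose non-root vertices $v_1,\dots,v_c$ are listed with parents before children. Its capacity is $c$, and it keeps $j$ agents on $v_1,\dots,v_j$. An agent on the root is \emph{pushed} in one step by advancing all agents on the path from the root to $v_{j+1}$. A \emph{pop} is the reverse step. A \emph{station} is a path, called its \emph{track}, with stacks that are rooted on the track and otherwise disjoint from it and from each other: a \emph{left stack} at its first vertex, a \emph{right stack} at its last vertex, and any number of \emph{side stacks}.

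The \emph{excess} of a tree is the number of its vertices that a longest path misses. It does not decrease when the tree is extended. We also use the fact that a tree with more than $\Delta q$ vertices has an edge with at least $q$ vertices on each side.

\subsubsection*{Theoretical Analysis}

The first lemma is a simple variant of a bound by Yu and LaValle \cite{YL12}.

\begin{lem}\label{lem:gather}
Suppose that two sets of $k$ vertices lie within distances $D_1$ and $D_2$, respectively, of a vertex $x$. Then $k$ agents can move from the first set onto the second one, in some order, in $D_1+D_2+3k$ steps.
\end{lem}

\begin{proof}
Stream the agents toward $x$ in a breadth-first tree. An agent stops for good when it reaches $x$ or its next vertex holds an agent that has stopped for good. After $D_1+k$ steps, the agents occupy a connected set $S\ni x$. The second set gives a connected set $S'\ni x$ in the same way. By reversibility, it suffices to turn $S$ into $S'$ in $k$ steps.

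Let $K$ be the component of $x$ in $G[S\cap S']$. If $K\ne S'$, some $v\in S'\setminus S$ is adjacent to $K$. A spanning tree of $S$ that extends one of $K$ has a leaf $u\notin K$. Advancing all agents along a path from $u$ through $S$ to $v$ replaces $u$ by $v$. This keeps $S$ connected and enlarges $K$.
\end{proof}

\begin{lem}\label{lem:station}
Suppose that a station has a track with $W$ vertices, $k$ agents on its right stack, an empty left stack of capacity at least $k$, and empty side stacks of total capacity at least $c$. Then any $c$ or fewer agents can be brought to the bottom of the right stack, in any prescribed order and with the other agents above them, in $O((W+k)\log2c)$ steps.
\end{lem}

\begin{proof}
Mark at most $c$ agents. Pop one agent per step and let it walk left. Push the marked agents onto the side stacks, filling these in a fixed order, and push the others onto the left stack. This takes $O(W+k)$ steps. The result depends only on the order among the marked agents and the order among the others. By reversibility, we can thus return to the right stack with the marked agents at the bottom and both orders unchanged. One such operation brings the chosen agents to the bottom, and $\lceil\log c\rceil$ more perform a radix sort on them.
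\end{proof}

\begin{lem}\label{lem:sort}
In a tree with $s$ vertices and excess at least $3\Delta q$, any placement of at most $q$ agents can be turned into any other one in $O(s\log2q)$ steps.
\end{lem}

\begin{proof}
Take a maximal path $u_0,\dots,u_{l+1}$ of edges with at least $q$ vertices on each side. By maximality, the side of $u_0u_1$ that contains $u_0$ has at most $\Delta q$ vertices, and the same holds at the other end. Hence $l\ge1$. Use $u_1,\dots,u_l$ as the track and these two sides as the left and right stacks. The track misses at least $3\Delta q$ vertices, so the side stacks have capacity at least $q$. Move the agents onto the right stack (Lemma~\ref{lem:gather}), order them (Lemma~\ref{lem:station}), and reverse a motion from the target placement onto the right stack.
\end{proof}

\subsection{Graph Decomposition}

A \emph{scale} is a number $\rho\in\{h,2h,4h,\dots,R\}$. A \emph{$\rho$-tree} is a subtree of $G$ with at most $\rho$ vertices and excess at least $\rho/\lambda$. A \emph{boundary edge} of a vertex set has exactly one end in the set. A \emph{tube} is a connected set $Y$ with $|Y|\le R$ such that (1) $Y$ has one or two boundary edges, (2) two vertices of $Y$ have distance at least $|Y|/4$ in $G$, and (3) if $Y$ has two boundary edges, every path in $G[Y]$ that joins them has at least $|Y|/2$ vertices.

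For every vertex $v$ and scale $\rho$, we find a $\rho$-tree or a tube that contains $v$ (Lemma~\ref{lem:tube}). The components of the union of these tubes are the \emph{corridors}. The other vertices form the \emph{core}, so each core vertex has a $\rho$-tree for every scale. The boundary edges of a corridor are its \emph{gates}, and their ends in the core are their \emph{outer ends}. A corridor $Z$ has at most two gates (Lemma~\ref{lem:beads}). If it has two, its \emph{spine} is a shortest path in $G[Z]$ that joins them. If it has one, its spine is a shortest path in $G[Z]$ from the gate to a farthest vertex. We write $L$ for the number of spine vertices. \emph{Position} $i$ at a gate is the $i$-th spine vertex counted from this gate.

\subsubsection*{Theoretical Analysis}

\begin{lem}\label{lem:tube}
For every vertex $v$ and scale $\rho$, a $\rho$-tree or a tube that contains $v$ can be found in polynomial time. The second outcome occurs only if $G$ has a path of at least $\lambda/(8\Delta)$ vertices of degree 2.
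\end{lem}

\begin{proof}
Let $D=\rho/16$ and $q=\rho/\lambda\le D/100$. Let $B(u,j)$ be the ball of radius $j$ around $u$, and call the vertices at distance exactly $j$ \emph{level} $j$. If some $B(u,2D)$ contains $v$ and has more than $4D+q$ vertices, then its breadth-first tree has a subtree with $4D+q+1$ vertices that contains $u$ and $v$. This is a $\rho$-tree. So assume that there is no such ball.

Since $n>\rho$, there is a shortest path $v=p_0,\dots,p_{4D}$, unless all vertices are within distance $4D$ of $v$. In the latter case, the first $\rho$ vertices of a breadth-first tree from $v$ form a $\rho$-tree. In the former case, $B(p_{2D},2D)$ contains the path and fewer than $q$ other vertices. At most $\Delta q$ inner vertices of the path thus have degree above 2, which proves the second claim.

Choose $i\in[D,1.1D]$ such that levels $i$ and $i+1$ around $p_{2D}$ contain only path vertices. Then $X=B(p_{2D},i)$ has exactly two boundary edges, both on the path. Let $u=p_{2D-i-1}$, which has distance between $0.9D-1$ and $D$ from $v$. Since $p_{2D+i}\notin B(u,2D)$, the only boundary edge of $X$ inside $B(u,2D)$ is the one at $u$. Shortest paths from $u$ to vertices of $B(u,2D)\setminus X$ therefore avoid $X$. Each of the levels $1,\dots,2D$ around $u$ contains a path vertex of $X$.

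If level $2D$ lies inside $X$, then $Y=B(u,2D)\setminus X$ is connected, contains $u$ and $v$, and has one boundary edge and at most $2D+q$ vertices. It is a tube. Otherwise, each of these levels has a vertex inside and a vertex outside $X$, and there are fewer than $q$ further vertices. Choose $j\in[D,2D-1]$ such that levels $j$ and $j+1$ have two vertices each. Then $Y=B(u,j)$ contains $v$ and has two boundary edges and at most $2j+q$ vertices. Every path in $Y$ that joins the two edges passes through $u$ and thus has more than $2j$ vertices. Again, $Y$ is a tube.
\end{proof}

\begin{lem}\label{lem:beads}
Every corridor $Z$ can be partitioned in polynomial time into connected \emph{beads} with at most $R$ vertices and at most two boundary edges each. The beads thus form a path or a cycle, and $Z$ has at most two gates. Moreover:
(a) If a union $X$ of consecutive beads has two boundary edges and a path $P$ in $G[X]$ joins them, then $|X|\le4|P|+6R$.
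(b) If $Z$ has a gate, then $|Z|\le60L$.
\end{lem}

\begin{proof}
Start with the tubes that form $Z$, and let $R'\le R$ be their largest size. The number $\delta$ of boundary edges satisfies $\delta(X\setminus Y)+\delta(Y\setminus X)\le\delta(X)+\delta(Y)$. Whenever two sets intersect, we can thus remove the intersection from one of them so that it still has at most two boundary edges. When all sets are disjoint, their components are the beads. Each bead has at most $R'$ vertices.

(a) Consider a tube $Y\subseteq X$ that meets $P$. The path $P$, extended by the boundary edges of $X$, enters and leaves $Y$ and thereby uses all boundary edges of $Y$. Hence $Y\cap P$ is a subpath with at least $|Y|/2$ vertices, and $Y$ contains every component of $G[X\setminus P]$ that is adjacent to this subpath. Among these tubes, a minimal family that covers the same vertices of $P$ covers each of them at most twice and so has total size at most $4|P|$. Since $P$ meets every bead of $X$, this family covers every bead of $X$ that meets only tubes inside $X$.

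A tube meets consecutive beads and contains all but at most two of them, so they have total size at most $3R'$. The beads of $X$ that meet a tube not inside $X$ thus lie at the two ends of $X$ and have total size at most $6R'$. This proves $|X|\le4|P|+6R'$, and even $|X|\le4|P|$ if $X=Z$.

(b) The case of two gates was just shown. For one gate, we apply the bound to $Z$ without its last bead and get $|Z|\le4L+7R'$. Property (2) of the largest tube gives $R'/4\le2L$.
\end{proof}

\begin{lem}\label{lem:yards}
Suppose that the core is not empty. For every scale $\rho$, we can compute disjoint trees, called \emph{$\rho$-yards}, with at most $\lambda\rho$ vertices each and the following properties.
(a) They cover the core and all spines with $L<10\rho$.
(b) At each gate of a corridor with $L\ge10\rho$, positions $1,\dots,\rho$ lie in the yard of the outer end. No other spine vertex of this corridor is covered, and no other yard meets it.
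(c) Any placement of at most $\rho/\lambda^2$ agents in a yard can be turned into any other one within the yard in $\lambda^2\rho$ steps.
\end{lem}

\begin{proof}
Call a corridor long if $L\ge10\rho$. Take a maximal family $F$ of disjoint trees among the $\rho$-trees of the core vertices. Let $U$ consist of the vertices of $F$, a path from each core vertex through its own $\rho$-tree to the first vertex of $F$, and the spine vertices that (a) and (b) require. No $\rho$-tree can cross a long corridor. A tree of $F$ that enters one contains the outer end of the nearby gate, so the added paths enter none. The part of $U$ behind a gate of a long corridor thus has at most $2\rho$ vertices, contains no position above $\rho$, and is joined to the rest of $U$ only by the gate.

Every vertex of $U$ is within distance $11\rho$ of $F$ in $G[U]$. Breadth-first search thus extends $F$ to disjoint trees of diameter at most $23\rho$ that cover $U$. As long as some edge of a tree has at least $25\rho$ vertices on each side, delete it. The resulting trees have at most $25\Delta\rho\le\lambda\rho$ vertices, and no part behind a gate of a long corridor is cut or cut off. Each tree contains a member of $F$ or has at least $25\rho$ vertices. In both cases, its excess is at least $\rho/\lambda$, and (c) follows from Lemma~\ref{lem:sort}.
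\end{proof}

Fix an optimal solution of length $T$. We call a successful agent \emph{confined} if it stays inside one corridor with more than $100R$ vertices. Let $\OPT_{\mathrm c}$ be the number of confined agents.

\subsection{Core Routing}

Core Routing handles the other $\OPT-\OPT_{\mathrm c}$ agents. If the core is empty, there are none, and we skip it. It first plans the motion of \emph{ghosts}, which collide only rarely, and then lets the agents follow the ghosts. Every long enough corridor is operated as a two-way road with a fixed travel time of about $3L$. Agents wait for their direction before the crossing and wait out the remaining time after it, which keeps the traffic from forming bunches.

We call the $h$-yards \emph{cells}. A corridor is \emph{short} if $L<10h$, a \emph{lane} if $10h\le L<\lambda r$, and a \emph{depot} otherwise. For a depot, let $L^*=\min(L,T)$. The \emph{open} vertices are the core vertices and the spine vertices of short corridors. \emph{Epoch} $e$ is the time interval $[er,(e+1)r]$, and \emph{boundary} $e$ is the time $er$. Let $J=\sqrt r=\lambda^{16}$ and $\tau(L)=\lceil(3+8/\lambda)L\rceil$.

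\step{Step 1: Routes.} A \emph{route} of an agent is a simple path from a core vertex $x$ to a core vertex $y$ that uses only the core and spines. If the start of the agent is in the core, then it is $x$. Otherwise, the route names a gate of the corridor of the start, and $x$ is its outer end. The \emph{entry distance} is the distance from the start to $x$ through this corridor and gate, or 0 in the first case. The goal determines $y$ and the \emph{exit distance} in the same way.

For all multiples $a,b\le T$ of $T/\lambda$, we consider the routes with entry distance at most $a$, exit distance at most $b$, and length at most $\min(T,\,T+2T/\lambda-a-b)$. We give them non-negative weights of maximum total such that each agent has weight at most 1 and each core vertex carries weight at most $3T$. This is a fractional multi-commodity flow problem in a graph with at most $T+1$ layers, whose walks can be shortened to simple paths. We keep the best pair $(a,b)$. Each corridor then picks a random gate for its starts and, independently, one for its goals. We discard the routes that name other gates.

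\step{Step 2: Sampling.} Independently, each agent draws at most one route, each with probability $\lambda^{-80}$ times its weight, and a departure time that is uniform among the first $\lceil T/\lambda\rceil$ integers from $2r$ on. Agents without a route are removed.

The \emph{nominal trajectory} of an agent begins at $x$ at its departure time and follows the route at unit speed, with two exceptions. First, crossing a lane or depot from one outer end to the other takes exactly $\tau(L)$ steps. Second, it waits for $J$ steps at every \emph{stop}. The stops are $x$, $y$, the outer ends of each crossed depot, and the first core vertex reached at least $r$ steps after the previous stop. A \emph{leg} is a part between consecutive stops that is not a depot crossing. A leg lasts at most $5\lambda r$ steps, and an agent has $O(1)$ stops per epoch. If the start is not in a depot, the agent \emph{rests} at $x$ before its departure. If the goal is not in a depot, it rests at $y$ after its last stop.

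The \emph{footprint} of an agent in epoch $e$ is the set of cells that contain an open vertex that its nominal trajectory occupies within $20\lambda r$ steps of time $er$. The \emph{clusters} of an epoch are the components of the intersection graph of the footprints. A cell is \emph{near} a yard if it meets the yard or meets a lane that meets the yard. We require the following for all epochs $0\le e\le T$, and we remove all agents that are counted in a violated condition:
\begin{enumerate}
\item[(C1)] Every cluster has at most $\lambda$ agents.
\item[(C2)] At most one agent rests at any vertex, at any times.
\item[(C3)] For every $\rho$-yard, at most $\rho/\lambda^3$ agents have a cell near it in their footprint.
\item[(C4)] At most $\lambda L^*/r$ agents have their start or goal in any one depot.
\end{enumerate}

\step{Step 3: Ghosts.} The ghost of an agent follows its nominal trajectory, except that each leg gets a delay in $\{0,\dots,J-1\}$ (Lemma~\ref{lem:slow}). The waits at the stops absorb the delays.

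A ghost that crosses a lane gets a number $c\le\lambda$. It walks to position $c$ and waits until the next even multiple of $L$ if it travels in one direction, or the next odd multiple if it travels in the other one. It then walks to position $c$ at the far gate, waits, and walks out just in time. This is possible since $\tau(L)\ge3L+2\lambda$.

A ghost that enters a depot, to cross it or because its goal is there, walks to a position $c\le\lambda$ and waits for the next boundary. There it vanishes, and its agent becomes \emph{stored}. An agent that has to leave a depot is \emph{released} at the last boundary that is at least $\lambda$ steps before it is due at the outer end. Its ghost appears at a position $c\le\lambda$, waits, and walks out just in time. Agents that start in a depot are stored at time zero. Agents that are not stored are \emph{active}.

All ghosts that are in one lane, or at one gate of a depot, at the same time belong to one cluster. By (C1) and interval coloring, we can give them different numbers $c$.

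\step{Step 4: Storage.} For each depot, let $u=2^{j^*}$ be the largest power of two with $ur\le L^*/\lambda$. The schedule ends at the first boundary $e_{\mathrm{end}}$ that is a multiple of every $u$ and by which all ghosts have finished. For $0\le j\le j^*+1$, \emph{zone} $j$ at a gate consists of the positions in $(2^{j-1}h,2^jh]$ that are multiples of $\lambda^4$, called \emph{slots}. Zone $j^*+1$ is the \emph{platform}.

Let $\Lambda$ be the least multiple of $ur$ with $\Lambda\ge L$. A stored agent that crosses the depot stays at its first gate until the next even or odd multiple of $\Lambda$, depending on its direction, and is then put on the platform. All agents on the platform walk in formation to the other platform. At the next multiple of $\Lambda$, they begin a stay at that gate, which lasts until their release. Agents that start or end in the depot stay at their gate from boundary 0 or until boundary $e_{\mathrm{end}}$, respectively. We split the epochs of every stay into maximal dyadic intervals of length at most $u$. During an interval of length $2^j$, the agent is kept on a slot of zone $j$.

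\step{Step 5: Execution.} First, every agent that starts in a depot moves to zone $j^*$ at its gate, and every other agent walks to $x$. We then simulate the epochs. We maintain that every active agent is in the same cell as its ghost or, if the ghost is in no cell, on the vertex of the ghost. Whenever we \emph{rearrange} a cell or yard with Lemma~\ref{lem:yards}(c), the agents that we do not need to move return to their vertices.

Within an epoch, the clusters and the walking formations proceed in parallel. A step of the ghosts is \emph{slow} for a cluster if two of its ghosts collide during the step or at either end of it. Before each maximal run of steps that are not slow, the cluster rearranges its cells so that its agents stand on their ghosts, and the agents then copy the run. In a slow step, the agents move one at a time, from front to back in each lane. If a ghost traverses an edge whose ends are not in the same cell, then at most two cell rearrangements bring its agent to the edge and clear the other end, and the agent traverses the edge.

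At boundary $e$, all agents pause. We rearrange the cells so that the agents to be stored stand on their ghosts and the other active agents avoid all slots and release positions. Then, for $j=0,1,\dots$, we rearrange the $2^{j+1}h$-yards to perform all changes of Steps 3 and 4 at those depots for which $2^j=\gcd(e,u)$. After boundary $e_{\mathrm{end}}$, we reverse a motion that takes the agents from their goals to zone $j^*$ or to $y$. The last rearrangements put the stored agents on the slots where this reversed motion begins.

\subsubsection*{Theoretical Analysis}

We now prove that Core Routing keeps many agents and that all of its steps can be performed in time.

\begin{lem}\label{lem:count}
In expectation, at least $(\OPT-\OPT_{\mathrm c})/\lambda^{83}$ agents remain after Step 2, and they satisfy (C1)--(C4).
\end{lem}

\begin{proof}
If the optimal path of an agent visits the core, we take its part between the first and last visit, replace corridor crossings by spines, and remove detours and cycles. If it stays in a corridor with at most $100R$ vertices, we take the outer end of a gate as a route of length 0. In both cases, the entry distance, length, and exit distance sum to at most $T$. A core vertex lies on at most $T+1+100\Delta R\le3T$ of these routes. Step 1 thus retains expected weight at least $(\OPT-\OPT_{\mathrm c})/(4(\lambda+1)^2)$.

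Every open vertex carries weight at most $3T$. By Lemma~\ref{lem:beads}(b), only $O(\Delta\lambda r)$ agents can possibly rest at it. The expected number of agents whose footprint in a given epoch contains a given cell is thus at most
\[
\lambda^{-80}\cdot\lambda h\cdot O\Big(T\cdot\frac{\lambda r}{T/\lambda}+\Delta\lambda r\Big)\le\lambda^{-37}.
\]
A footprint has at most $\lambda^{34}$ cells. Now fix the draw of one agent.

If its cluster in some epoch violates (C1), the intersection graph contains a tree with $\lambda$ other agents that is rooted at it. There are at most $4^\lambda$ shapes of such trees. By independence, each of them has at most $(\lambda^{34}\lambda^{-37})^\lambda$ embeddings in expectation. The probability is thus at most $2^{-\lambda}$.

At most $3\lambda\rho$ cells are near a $\rho$-yard, so the other agents contribute at most $3\rho\lambda^{-36}$ to (C3) in expectation. They contribute at most $\lambda^{-80}\min(120L,6T)$ to (C4). Both thresholds are at least $\lambda^2$ and more than ten times the expectation. By the Chernoff bound, each condition is violated with probability at most $2^{-\lambda}\le T^{-10}$.

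A cell and the lanes that it meets have at most $T^2$ vertices in total, so the agent is counted in $O(T^5)$ of these conditions. It violates (C2) with probability $O(\lambda^{-80}\Delta\lambda r)$. It thus remains with probability at least $1/2$. Removing agents creates no new violations.
\end{proof}

\begin{lem}\label{lem:slow}
The delays can be chosen in polynomial time so that every cluster has $O(\lambda^4J)$ slow steps in its epoch. No collision of ghosts involves a vertex outside the cells.
\end{lem}

\begin{proof}
Two legs of different agents \emph{meet} at an open vertex if they visit it at times that differ by at most 1. They meet in a lane if they cross it during intersecting time intervals. We fix the delays one leg at a time. A leg can meet only agents of its cluster in the epoch in which it nominally begins, so at most $\lambda$ agents. Since routes are simple, each of them makes $O(1)$ delays cause a meeting at a given open vertex and $O(\tau(L))$ delays cause a meeting in a given lane. By averaging, some delay causes $O(\lambda\cdot\lambda r/J)=O(\lambda^2J)$ meetings with the legs fixed before. The $O(\lambda)$ legs of a cluster that overlap its epoch thus have $O(\lambda^3J)$ meetings with each other.

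Ghosts that wait in lanes or depots have different positions. Farther than $\lambda$ from the gates of a lane, all ghosts walk in the same direction on different vertices, which proves the second claim. Two ghosts thus collide in a lane only while one of them walks within distance $\lambda$ of a gate, and a meeting causes $O(\lambda)$ slow steps. By (C2), every other collision involves a ghost that waits at a stop ($O(\lambda J)$ steps), walks into, in, or out of a depot ($O(\lambda^2)$ steps), or passes a resting ghost ($O(\lambda^2)$ steps).
\end{proof}

\begin{lem}\label{lem:storage}
Step 4 brings every crossing agent to the far gate by its release, and no zone overflows. No rearrangement of a $\rho$-yard in Step 5 involves more than $\rho/\lambda^2$ agents.
\end{lem}

\begin{proof}
If a ghost enters a depot at time $t$, its agent begins its stay at the far gate by time $t+\lambda+r+3\Lambda$. It is released no earlier than at time $t+\tau(L)-\lambda-r$. This suffices because $\Lambda\le L+L/\lambda$ and $r\le L/\lambda$.

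Zone $j$ has $2^{j-1}\lambda^3$ slots. If an agent is in zone $j<j^*$, then an end of its stay lies strictly inside the current dyadic interval of $2^{j+1}$ epochs. This end is not a multiple of $u$, so the agent is stored or released there. By (C1), this happens to at most $\lambda$ agents per boundary and gate, and the zone holds at most $2^{j+1}\lambda$ agents. For zone $j^*$ and the platform, we count all stored agents of the depot. By (C4), at most $\lambda L^*/r\le2\lambda^2u$ of them start or end there. Crossing agents exist only if $L=L^*$, and they were stored during the last $\tau(L)$ steps, so there are $O(\lambda L^*/r)=O(\lambda^2u)$ of them. The total is below $\lambda^3u/2$.

Since spines are shortest paths in their corridors, stored agents have pairwise distance at least $\lambda^4$ in $G$ between rearrangements. A closed walk of length less than $2\lambda\rho$ visits all vertices of a $\rho$-yard, so the yard holds at most $2\rho/\lambda^3$ stored agents. By (C3), it holds at most $\rho/\lambda^3$ active agents.
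\end{proof}

\begin{lem}\label{lem:core}
Core Routing returns a solution of length $(3+O(1/\lambda))T$ for all agents that remain after Step 2. If there are no corridors, the length is $(1+O(1/\lambda))T$.
\end{lem}

\begin{proof}
In a depot, the initial motion takes $a+O(T/\lambda)$ steps by Lemma~\ref{lem:gather} and (C4). By (C2) and the choice of gates, any other corridor contains at most one start, and the vertex $x$ of this agent is free. In the same way, the final motion takes $b+O(T/\lambda)$ steps.

During an epoch, a ghost visits only cells of its footprint and lanes whose cells are in its footprint. Different clusters thus use disjoint vertices. The formations never enter a cell, and the ghosts never enter a slot. By Lemma~\ref{lem:slow}, the moves of a slow step are not blocked outside the cells. All rearrangements are possible by Lemma~\ref{lem:storage}. A slow step costs $O(\lambda\cdot\lambda^2h)$ steps, so an epoch costs $r+O(\lambda^7Jh)=r+O(\lambda^{30})$ steps.

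If $2^j=\gcd(e,u)$, then the changes at boundary $e$ involve only zones $0,\dots,j+1$ and positions up to $\lambda$. The scale $2^{j+1}h$ is at most $\min(R,L/10)$, so all these vertices at one gate lie in one $2^{j+1}h$-yard by Lemma~\ref{lem:yards}(b). These yards are rearranged in parallel, in $\lambda^22^{j+1}h$ steps, and at most once every $2^j$ epochs. The pauses thus cost $O(\lambda^2h\log T)$ steps per epoch on average.

The simulation therefore takes $(1+O(1/\lambda))\,e_{\mathrm{end}}\,r$ steps. The bounds on the departure times, route lengths, stops, and $ur$ give $e_{\mathrm{end}}\,r\le3(T-a-b)+O(T/\lambda)$. Without corridors, the factor 3 disappears.
\end{proof}

\subsection{Corridor Sorting}

Corridor Sorting handles the confined agents. It works inside each corridor $Z$ with more than $100R$ vertices, and distances refer to $G[Z]$. We group consecutive beads into \emph{blocks} with between $11R$ and $23R$ vertices. In a block with two neighboring blocks, we take a shortest path that joins the edges to them. In an end block, we take a shortest path from the edge to its neighbor to a farthest vertex. Each path has at least $R$ vertices by Lemma~\ref{lem:beads}(a), which we apply to an end block without its last bead. At most $O(\min(n,T)/R)\le\lambda^3$ blocks are thus within distance $4T$ of any block.

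These paths form a path or cycle, the \emph{main line}, which we orient from left to right. The other vertices are \emph{side vertices}. We extend the path of each block to a breadth-first tree of the block, rooted at an end of the path that faces a neighboring block. Every side vertex then \emph{hangs} at a main-line vertex. We order the vertices of a block from left to right according to where they hang, and we order those at the same main-line vertex by decreasing depth. Two agents with starts in block $A$ and goals in block $B$ are \emph{inverted} if their starts and their goals are in opposite orders.

Deleting the edges between blocks and the main-line edges that are bridges of their blocks splits $Z$ into \emph{pieces}, which follow each other along the main line. Let $q\le R/\lambda$ be a positive integer. If the main line is a path, the pieces that meet its first $10q$ vertices form an \emph{end zone}, and so do those that meet its last $10q$ vertices. Let $b(C)$ be the number of side vertices of block $C$ outside the end zones. A block is \emph{wide} if it has at least $\lambda q$ side vertices in total.

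For every block $A$, Corridor Sorting tries each single agent that starts in $A$. It also tries the following two procedures for all blocks $B$ and $C$ and all integers $1\le q\le R/\lambda$ and $0\le d\le M$.
\begin{enumerate}
\item If $C$ is wide, take any $q$ agents with starts in $A$ and goals in $B$. Move them to $C$, reorder them there with Lemma~\ref{lem:sort}, and move them to their goals.
\item Among the agents with starts in $A$ and goals in $B$, both outside the end zones, find a largest set that splits into groups of at most $d+1$ agents such that each group precedes the next one in both the start order and the goal order. Dynamic programming over pairs of prefixes of the two orders does this. Keep $q$ agents of the set, each of which is inverted with at most $\min(d,q)$ others. Stream them to the right onto consecutive main-line vertices, which preserves their order. Move this train to $C$, sort it with Lemma~\ref{lem:pipeline} if $d>0$, move it to $B$, and reverse the streaming from the goals.
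\end{enumerate}
For each $A$, it keeps the largest resulting solution of length at most $(1+\varepsilon)T$. It then picks blocks $A$ at pairwise distance more than $4T$ greedily, in order of decreasing solution size, and returns the union of their solutions.

\subsubsection*{Theoretical Analysis}

We now prove that $b$ side vertices can undo about $b$ inversions per step, wherever they are located, and that an optimal solution cannot do much better.

\begin{lem}\label{lem:pipeline}
Let $1\le d\le q$ and $b=b(C)\ge1$. A train of $q$ agents at $C$, each of which is inverted with at most $d$ others, can be sorted into goal order in $O(R+q\lceil\lambda d/b\rceil\log T)$ steps.
\end{lem}

\begin{proof}
Let $w=\lceil\lambda d/b\rceil$, and let $K$ be the power of two in $[q,2q)$. Number the main-line vertices in and around $C$ consecutively. Call a dyadic interval $I$ with $|I|\le K$ \emph{good} if at least $|I|/w$ of the $b$ vertices hang at it. Each of the $b$ vertices hangs at exactly one maximal good interval. If some good interval has length $K$, we select it and set $W=K$. Otherwise, fewer than $2|I|/w$ vertices hang at each maximal good interval $I$, so these intervals have total length at least $wb/2\ge\lambda d/2$. Those of some length $W$ have total length at least $5d$, and we select every fifth one.

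In both cases, we get $\lceil d/W\rceil$ disjoint stations. Each of them has a selected interval as its track, the next $2W$ main-line vertices on either side as its left and right stacks, and side stacks of capacity at least $c=\lceil W/w\rceil$. The end zones leave room for these stations and for the train on either side of them.

The train passes through the stations from left to right in batches of at most $c$ agents, one batch per period of $O(W\log T)$ steps. In each period, a station receives a batch and, if it then holds more than $W$ agents, sends on the surplus. After its last input batch, it sends on up to $c$ agents per period. It always sends the agents with the rightmost goals, in goal order, which Lemma~\ref{lem:station} permits. The clock of each station lags behind that of its predecessor by one period plus the travel time. Each station adds at most $w+1$ periods. The total time is thus $O(R+(\lceil q/c\rceil+\lceil d/W\rceil w)W\log T)=O(R+qw\log T)$.

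Fix an agent, and call the agents with goals to the left of its goal \emph{worse}. Once it has arrived at a station, no worse agent leaves ahead of it. If a worse agent left earlier, consider the last period in which this happened. The $W$ agents retained in this period are worse, arrived ahead of our agent, and leave behind it. Each station thus reduces the number of worse agents ahead of it by $W$ or to zero. This number is at most $d$ initially and hence zero at the end.
\end{proof}

\begin{lem}\label{lem:corridor}
Corridor Sorting returns a solution of length at most $(1+\varepsilon)T$ with at least $\OPT_{\mathrm c}/\lambda^{18}$ successful agents.
\end{lem}

\begin{proof}
The combined solutions use disjoint vertices, and the greedy choice loses a factor of at most $\lambda^3$. Suppose that $k\ge1$ confined agents start in $A$. It suffices to route $\max(1,q)$ agents from $A$, where $q=\lfloor k/\lambda^{14}\rfloor$. A single agent can always be routed, so let $q\ge1$. Note that $q\le R/\lambda$ since $k\le23R$. In both cases below, a confined agent travels from $A$ via $C$ to $B$. The same trip along the main line thus takes $T+O(R)$ steps.

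\step{Case 1: At least $k/2$ of the agents visit a wide block.} Then at least $k/(2\lambda^6)\ge q$ of them share a goal block $B$ and a visited wide block $C$. Extend the tree of $C$ by a tail of $R$ main-line vertices in each neighboring block. A path that meets all tails contains no more vertices of $C$ than the main line does. The excess is thus at least $\min(R,\lambda q)=\lambda q$. By Lemmas~\ref{lem:gather} and \ref{lem:sort}, Procedure 1 takes $T+O(R\log T)\le(1+\varepsilon)T$ steps.

\step{Case 2: At least $k/2$ of the agents visit no wide block.} We classify them by their goal block $B$ and by a visited block $C$ with maximum $b(C)$. Some class has $m\ge k/(2\lambda^6)\ge\lambda^8q/2$ agents. We consider only this class and write $b=b(C)$.

The main line is a shortest path in each block. The main-line neighbors of a connected set of $s$ side vertices thus lie within $s+2\le3s$ consecutive vertices. Hence at least a quarter of every piece with more than one vertex consists of side vertices. In particular, an end zone that the class visits has at most $10q+4\lambda q\le m/100$ vertices.

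Two agents \emph{touch} if they are in the same piece at the same time in the optimal solution. Agents that never touch cannot pass each other. A piece with $s$ vertices holds at most $s\le T$ agents, and at most two agents enter it per step, so at most $3sT$ pairs touch in it. Outside the end zones, at most $12bT\lambda^3$ pairs thus touch. At least $m/2$ agents therefore touch at most $d_0=48bT\lambda^3/m$ others there. We call them \emph{quiet}.

We claim that some set $S$ of at least $m/20$ agents has all starts and goals outside the end zones and has at most $d=\min(m,\lfloor100d_0\rfloor)$ inversions per agent. If $d_0\ge m/100$, we take all agents with start and goal outside the end zones. So let $d_0<m/100$.

If the main line is a path, let $S$ be the quiet agents with at least $m/10$ agents on either side in the start order. Such an agent does not start in an end zone. If it ever entered one, then just before it first did so, at least $m/10-d_0>m/100$ agents that it has not touched would be in this end zone, which is impossible. It thus touches, and is inverted with, at most $d_0$ agents.

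If the main line is a cycle, we unroll it and let all agents start in one copy of $A$. Two agents that never touch keep their order and stay less than one turn apart. Fix a quiet agent. The quiet agents that do not touch it end in at most three copies of $B$, and we let $S$ be those that end in the most common copy. This proves the claim.

The ranks of an agent within $S$ in the start order and in the goal order differ by at most $d$. Cut $S$ into runs of $d+1$ agents in start order, and keep every third run. The kept runs precede each other in both orders. Procedure 2 thus finds at least $|S|/3\ge q$ agents. If $d>0$, then $b\ge1$ and $qd\le4800qbT\lambda^3/m\le bT/\lambda^4$. By Lemma~\ref{lem:pipeline}, applied with $\min(d,q)$, the solution has length $T+O(T/\lambda)\le(1+\varepsilon)T$.
\end{proof}

\subsection{The Combined Algorithm}

The combined algorithm runs Core Routing and Corridor Sorting and returns the solution with more successful agents.

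\subsubsection*{Theoretical Analysis}

\begin{thm}\label{thm:main}
For every $\varepsilon\in(0,1]$, MAPF-DL has an $(\alpha,3+\varepsilon)$-approximation with $\alpha=O((\Delta\log T/\varepsilon)^{84})$ on graphs of maximum degree $\Delta$.
\end{thm}

\begin{proof}
Take the smallest admissible $\lambda$. The greedy algorithm covers $\min(n,T)\le\lambda^{40}$. Otherwise, $\OPT_{\mathrm c}$ or $\OPT-\OPT_{\mathrm c}$ is at least $\OPT/2$. By Lemmas~\ref{lem:count}, \ref{lem:core}, and \ref{lem:corridor}, the combined algorithm returns a solution of length at most $(3+\varepsilon)T$ with at least $\OPT/\lambda^{84}$ successful agents in expectation. All of its steps take time polynomial in $n$ and $T$.
\end{proof}

\begin{thm}\label{thm:open}
For every $\varepsilon\in(0,1]$ and $\ell\ge1$, MAPF-DL has an $(\alpha,1+\varepsilon)$-approximation with $\alpha=O((\ell\Delta\log T/\varepsilon)^{84})$ on graphs of maximum degree $\Delta$ in which every path of degree-2 vertices has at most $\ell$ vertices.
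\end{thm}

\begin{proof}
Take the smallest admissible $\lambda$ that exceeds $8\Delta\ell$. By Lemma~\ref{lem:tube}, there are no corridors. We argue as for Theorem~\ref{thm:main}, with the second bound of Lemma~\ref{lem:core}.
\end{proof}

\section{Conclusions and Future Work}

We showed that spare time changes the approximability of MAPF-DL on graphs of bounded degree. A deadline of $(3+\varepsilon)T$ permits a ratio polylogarithmic in $T$, while a deadline of $(2-\varepsilon)T$ does not even permit some power of $T$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Without long paths of degree-2 vertices, a deadline of $(1+\varepsilon)T$ suffices. The exponents of our ratios are large, and we did not implement the algorithms.

The following questions remain open: (1) Where between 2 and 3 does the ratio drop? (2) Can the dependence on $\Delta$ be removed? (3) Does some constant extension permit a constant ratio? (4) Do similar guarantees hold if the unsuccessful agents remain in the graph?

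\begin{thebibliography}{99}
\small

\bibitem{Adler03} M. Adler, S. Khanna, R. Rajaraman, and A. Ros\'en. Time-constrained scheduling of weighted packets on trees and meshes. \emph{Algorithmica}, 2003.

\bibitem{Adler98} M. Adler, A. L. Rosenberg, R. K. Sitaraman, and W. Unger. Scheduling time-constrained communication in linear networks. In \emph{SPAA}, 1998.

\bibitem{ACGKTZ10} M. Andrews, J. Chuzhoy, V. Guruswami, S. Khanna, K. Talwar, and L. Zhang. Inapproximability of edge-disjoint paths and low congestion routing on undirected graphs. \emph{Combinatorica}, 2010.

\bibitem{Chan16} S. O. Chan. Approximation resistance from pairwise-independent subgroups. \emph{Journal of the ACM}, 2016.

\bibitem{Demaine19} E. D. Demaine, S. P. Fekete, P. Keldenich, H. Meijer, and C. Scheffer. Coordinated motion planning: Reconfiguring a swarm of labeled robots with bounded stretch. \emph{SIAM Journal on Computing}, 2019.

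\bibitem{DKL15} Y. Disser, M. Klimm, and E. L\"ubbecke. Scheduling bidirectional traffic on a path. In \emph{ICALP}, 2015.

\bibitem{EMR16} G. Even, M. Medina, and A. Ros\'en. A constant approximation algorithm for scheduling packets on line networks. In \emph{ESA}, 2016.

\bibitem{Geft26} T. Geft. Hardness of multi-agent path finding on trees: A unified approach. In \emph{ESA}, 2026. arXiv:2606.06686.

\bibitem{Han18} S. D. Han, N. M. Stiffler, K. E. Bekris, and J. Yu. Efficient, high-quality stack rearrangement. \emph{IEEE Robotics and Automation Letters}, 2018.

\bibitem{Hastad01} J. H\aa stad. Some optimal inapproximability results. \emph{Journal of the ACM}, 48(4):798--859, 2001.

\bibitem{HW03} J. H\aa stad and A. Wigderson. Simple analysis of graph tests for linearity and PCP. \emph{Random Structures and Algorithms}, 2003.

\bibitem{HS66} F. C. Hennie and R. E. Stearns. Two-tape simulation of multitape Turing machines. \emph{Journal of the ACM}, 1966.

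\bibitem{LMR94} F. T. Leighton, B. M. Maggs, and S. B. Rao. Packet routing and job-shop scheduling in $O$(congestion + dilation) steps. \emph{Combinatorica}, 1994.

\bibitem{Ma16} H. Ma, C. Tovey, G. Sharon, T. K. S. Kumar, and S. Koenig. Multi-agent path finding with payload transfers and the package-exchange robot-routing problem. In \emph{AAAI}, 2016.

\bibitem{Ma18} H. Ma, G. Wagner, A. Felner, J. Li, T. K. S. Kumar, and S. Koenig. Multi-agent path finding with deadlines. In \emph{IJCAI}, pages 417--423, 2018.

\bibitem{MY26} L. McManamon and J. Yu. Makespan bounds for synchronous pebble motion on graphs. arXiv:2611.05839, 2026.

\bibitem{ST00} A. Samorodnitsky and L. Trevisan. A PCP characterization of NP with optimal amortized query complexity. In \emph{STOC}, 2000.

\bibitem{Yu18} J. Yu. Constant factor time optimal multi-robot routing on high-dimensional grids in mostly sub-quadratic time. arXiv:1801.10465, 2018.

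\bibitem{YL12} J. Yu and S. M. LaValle. Multi-agent path planning and network flow. arXiv:1204.5717, 2012.

\bibitem{YL13} J. Yu and S. M. LaValle. Structure and intractability of optimal multi-robot path planning on graphs. In \emph{AAAI}, 2013.

\end{thebibliography}

\end{document}
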